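# Offline Contextual Bandits from Adaptive Data: An Equivalence with Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy learning (OPL) is often applied to logs written by an agent that was itself learning. We determine which reward classes can be learned from such data. Suppose the learner must compete with every policy covered by the average logging policy. We prove that a class with constant functions and safe actions is learnable offline **if and only if it is learnable in the adversarial online model**. The error is $\tilde O(\alpha+\sqrt{\kappa\,\mathrm{sfat}_\alpha/n})$, where $\kappa$ is the coverage coefficient and $\mathrm{sfat}_\alpha$ is the sequential fat-shattering dimension. This bound is worst-case optimal up to a logarithm. In particular, one neuron with three unrestricted weights cannot be learned from any amount of adaptive data, even when the logging algorithm is known. We then show that the barrier disappears for neural networks when a fixed policy is covered in every round. Every ReLU architecture, with unrestricted weights and any number of actions, is then learnable at the rate $\tilde O(\sqrt{\kappa P/n})$ of independent data, up to a lower-order term. Here $P$ is the pseudo-dimension.

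## 1 Introduction

In offline policy learning, a learner must turn a fixed log of contexts, actions and rewards into a good policy. The log is rarely independent, because recommendation systems, adaptive trials and reinforcement learning agents all react to earlier rewards. Nguyen-Tang et al. (2022) studied this setting with neural networks. They asked for the weakest condition on the distributional shift that permits learning, and for a way to generalize from correlated data. Nguyen-Tang and Arora (2024) later asked for a necessary and sufficient condition for offline learnability. For independent data, they obtained nearly matching bounds in terms of the pseudo-dimension.

For adaptive data, two issues remain.

**Distributional shift.** Two coverage conditions are in use. *Per-round coverage* requires every logging policy to cover a fixed target policy (Nguyen-Tang et al., 2022). *Average coverage* measures each comparator against the average of the logging policies (Nguyen-Tang and Arora, 2023). The second is natural when the logger learns, since such a logger finds good actions only gradually. The two conditions coincide for a stationary logger, and existing bounds do not separate them.

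**Generalization.** Value-based analyses of adaptive logs combine martingale inequalities with linear structure or supremum-norm covers. The bounds resemble those for independent data, which suggests that adaptivity is only a technical inconvenience.

A small example shows otherwise. Take a safe action worth $3/4$ and a fine grid of actions $u\in[0,1]$. In one world, $u$ pays $\mathbf 1\{u>\theta\}$ for a uniformly random threshold $\theta$. In the other, every $u$ pays a fair coin. In each round the logger chooses at random between the safe action and the next step of a binary search. Binary search for a random threshold also sees fair coins, so the two logs have the same law. With high probability, each log covers an optimal policy with a constant coefficient. Yet every learner loses $1/8$ in one of the worlds, because the safe action is optimal in only one of them.

We show that failure of online learning is the only obstruction of this kind.

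- First, we characterize learnability under average coverage. Every online learnable class is learnable offline (Theorem 4.1). The converse holds for every class with constant functions and safe actions (Theorem 4.2).
- Second, we show that our upper bound is tight, up to a logarithm, for a single neuron and a fixed, known logging algorithm (Theorem 4.3).
- Third, we show that per-round coverage restores the rate of independent data for every ReLU architecture (Theorem 4.4). A single neuron therefore separates the two coverage conditions.

These results are statistical. Our algorithm is not computationally efficient.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The letter $C$ denotes an absolute constant whose value may change, and $\tilde O$ hides logarithmic factors. We assume $n\ge3$ and make the usual measurability conventions for suprema and selection rules.

## 2 Background

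### 2.1 Stochastic Contextual Bandits with Adaptive Logs

Let $\mathcal Z$ be a countable set of feature vectors, such as $\mathbb Q^d$. The learner knows a class $\mathcal F\subseteq[0,1]^{\mathcal Z}$ containing the mean reward $h$. A context is a tuple $x=(x_a)_{a\in[K]}\in\mathcal Z^K$, drawn from an unknown law $\rho$. A policy maps contexts to distributions on $[K]$. Its value under $f$ is
$$v_f(\pi;\rho)=\mathbb E_{x\sim\rho,\,a\sim\pi(\cdot|x)}f(x_a).$$
We write $v_f(\pi)$ when $\rho$ is the true law.

Let $\mathcal H_t$ be the history after round $t$, including the logger's private randomness. In round $t$ the logger picks an $\mathcal H_{t-1}$-measurable policy $\mu_t$. A context $x_t\sim\rho$ arrives independently of $\mathcal H_{t-1}$, and $a_t\sim\mu_t(\cdot|x_t)$ is played. Put $z_t=x_{t,a_t}$. The reward $r_t\in[0,1]$ has mean $h(z_t)$ given $(\mathcal H_{t-1},x_t,a_t)$. The learner sees only $\mathcal D_n=\{(x_t,a_t,r_t)\}_{t\le n}$.

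The logger is arbitrary and may depend on $h$, as an expert's behaviour would. Let $\bar\mu=\frac1n\sum_t\mu_t$. For $\kappa\ge1$ define
$$\mathrm{SubOpt}_\kappa(\hat\pi)=\sup_{\pi\le\kappa\bar\mu}v_h(\pi)-v_h(\hat\pi),$$
where inequalities between policies are pointwise. If $\bar\mu$ covers an optimal policy with coefficient $\kappa$, this is the usual sub-optimality. The minimax error is
$$\mathfrak M_n(\mathcal F,\kappa)=\inf_{\text{learners}}\ \sup\ \mathbb E\,\mathrm{SubOpt}_\kappa(\hat\pi).$$
The supremum is over $K$, $\rho$, $h\in\mathcal F$, the reward noise and the logger. We call $\mathcal F$ *learnable from adaptive data* if $\mathfrak M_n(\mathcal F,\kappa)\to0$ for every $\kappa$.

### 2.2 Complexity Measures

The *pseudo-dimension* $P$ of $\mathcal F$ is the VC dimension of the maps $(z,s)\mapsto\mathbf 1\{f(z)\ge s\}$. A ReLU architecture with $W$ weights and biases has $P=O(W\cdot\mathrm{depth}\cdot\log W)$ (Bartlett et al., 2019).

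Consider a complete binary tree of depth $D$ whose nodes carry pairs $(z,s)$. We call $s$ the *witness* of the node. The tree is *$\alpha$-shattered* if, for every path $\sigma\in\{\pm1\}^D$ with nodes $(z_\ell,s_\ell)_{\ell\le D}$, some $f\in\mathcal F$ satisfies
$$\sigma_\ell(f(z_\ell)-s_\ell)\ge\alpha\qquad\text{for all }\ell\le D.$$
The largest such depth is the *sequential fat-shattering dimension* $\mathrm{sfat}_\alpha(\mathcal F)$. We set $\mathrm{sfat}_\alpha(\emptyset)=-1$.

A class is *online learnable* if sublinear regret for absolute loss is achievable against arbitrary sequences. This holds exactly when $\mathrm{sfat}_\alpha(\mathcal F)<\infty$ for all $\alpha>0$ (Rakhlin et al., 2015).

## 3 Algorithm

An adaptive logger can arrange its actions so that a wrong function fits the noise. We therefore test each function only against weights that were fixed before the corresponding rewards were drawn. The weights come from an online predictor.

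A *forecaster* has a state $G$, a prediction $g_G:\mathcal Z\to[0,1]\cup\{\bot\}$, and a rule for updating its state from a point and a sign. The symbol $\bot$ means abstention. A *correction for $f$* is an update at a point $z$ with $g_G(z)\ne\bot$ and $|f(z)-g_G(z)|>\beta$, using the sign of $f(z)-g_G(z)$. We call it a *$(\beta,M)$-forecaster* if, for every $f\in\mathcal F$, every sequence of corrections from the initial state has length at most $M$.

An *advice string* is a vector $e\in\{-,0,+\}^n$ with at most $M$ nonzero entries. There are at most $(2n+1)^M$ of them. Throughout,
$$L=M\log(2n+1)+\log n.$$

> **Algorithm 1: Pessimism with online tests**
>
> **Input:** $\mathcal D_n$, the class $\mathcal F$, times $0\le n_0<T\le n$, and a $(\beta,M)$-forecaster that may depend on the first $n_0$ rounds.
>
> 1. For each advice string $e$, run a copy of the forecaster over $t=n_0+1,\dots,T$. If $e_t=0$, record $g_{e,t}=g_G(z_t)$. Otherwise record $g_{e,t}=\bot$ and update with $(z_t,e_t)$.
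> 2. For each pair $e,e'$, put $w_t^{e,e'}=(g_{e,t}-g_{e',t}-2\beta)_+$. If either record is $\bot$, put $w_t^{e,e'}=0$.
> 3. Let $V_T$ consist of the $f\in\mathcal F$ such that, for all $e,e'$,
> $$\sum_{n_0<t\le T}w_t^{e,e'}(r_t-f(z_t))\le\frac14\sum_{n_0<t\le T}(w_t^{e,e'})^2+L.$$
>
> **Output:** the following policy $\hat\pi_T$. Given a context $x$, let $\hat\rho$ be the empirical law of $x,x_{T+1},\dots,x_n$. Choose
> $$\pi_{\hat\rho}\in\arg\max_\pi\ \inf_{f\in V_T}v_f(\pi;\hat\rho)$$
> by a rule depending only on $(V_T,\hat\rho)$, and play $\pi_{\hat\rho}(\cdot|x)$. If $V_T$ is empty, play arbitrarily.

The algorithm uses neither propensities nor a policy class. We instantiate it in two ways.

**Average coverage.** Use $n_0=0$ and the forecaster of Lemma A.3. For $n\ge2\kappa$, let $J$ be the largest integer with $2^J\le n/(2\kappa)$. Put
$$T_j=n-2^j+1,\qquad \lambda_j=\kappa2^j/n\ \ (j<J),\qquad \lambda_J=1-\sum_{j<J}\lambda_j.$$
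Return $\hat\pi=\sum_{j=0}^J\lambda_j\hat\pi_{T_j}$. The mixture lets us use actions that the logger discovered only at the very end.

**Per-round coverage.** Use $n_0=\lfloor n/3\rfloor$, $T=2n_0$, and the forecaster of Lemma A.4 built from $z_1,\dots,z_{n_0}$. Return $\hat\pi_T$. This version does not need to know $\kappa$.

## 4 Generalization Analysis

Our first result makes no assumption on the logger.

**Theorem 4.1.** *For every class $\mathcal F$, every $\alpha>0$ and every $\kappa\ge1$,*
$$\mathfrak M_n(\mathcal F,\kappa)\le24\alpha+C\sqrt{\frac{\kappa\,(1+\mathrm{sfat}_\alpha(\mathcal F))\log n}{n}}.$$

A converse needs the decision problem to be nontrivial. For instance, if all functions in $\mathcal F$ are increasing, the largest action is optimal and no data are needed.

**Definition 4.1.** A class *has baselines* if the following hold for every rational $c\in[0,1]$.

1. There is a *safe action* $o_c\in\mathcal Z$ with $f(o_c)=c$ for all $f\in\mathcal F$.
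2. Some function in $\mathcal F$ equals $c$ at every point other than the safe actions.

Baselines can be added to any class without changing whether it is online learnable. Put $n_\kappa=\lceil2n/\kappa\rceil$.

**Theorem 4.2.** *Let $\mathcal F$ have baselines, let $\kappa\ge2$, and let $\alpha\in\{\frac12,\frac13,\dots\}$. If $\mathrm{sfat}_\alpha(\mathcal F)\ge25n_\kappa/\alpha$, then*
$$\mathfrak M_n(\mathcal F,\kappa)\ge\alpha^2/256.$$
*This holds even with a single context and with $\mu_1,\dots,\mu_n$ revealed to the learner.*

The two theorems and the characterization in Section 2.2 give our main result.

**Corollary 4.1.** *A class with baselines is learnable from adaptive data if and only if it is online learnable.*

For an individual class, Theorems 4.1 and 4.2 match up to polynomial changes in the accuracy and the scale. The next result shows that Theorem 4.1 is tight in the worst case. Let $\mathrm{clip}$ denote projection onto $[-1,1]$. On $\mathcal Z=([-1,1]\cap\mathbb Q)^3$ consider the single neurons
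$$\mathcal N_{B,\varepsilon}=\{z\mapsto\tfrac12+\varepsilon\,\mathrm{clip}\langle w,z\rangle:\ \|w\|_\infty\le B\}.$$

**Theorem 4.3.** *Let $0<\varepsilon\le1/4$, let $\kappa\ge2$, and let $B\ge(3/\varepsilon)^{16}$ be an integer. If $n_\kappa\le(\log B)/(8\varepsilon^2)$, then*
$$\mathfrak M_n(\mathcal N_{B,\varepsilon},\kappa)\ge\varepsilon/16.$$
*This holds with one context, $K=B+2$ actions, and a single logging algorithm that does not depend on $h$ and is known to the learner.*

We now turn to per-round coverage.

**Assumption 4.1.** A fixed policy $\pi$ satisfies $\pi(\cdot|x_t)\le\kappa\,\mu_t(\cdot|x_t)$ almost surely for every $t$.

For optimal $\pi$, this is the empirical single-policy concentration (eSPC) condition of Nguyen-Tang et al. (2022). The remaining $1-1/\kappa$ of the logger's probability mass is unrestricted.

**Theorem 4.4.** *Let $\mathcal F$ consist of all functions on $\mathbb Q^d$ computed by a feedforward ReLU architecture with $W\ge2$ real weights and biases, with output clipped to $[0,1]$. Let $P$ be its pseudo-dimension. Under Assumption 4.1, the per-round version of Algorithm 1 satisfies*
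$$\mathbb E[v_h(\pi)-v_h(\hat\pi)]\le C\log n\,\sqrt{\frac{\kappa P}{n}}+\frac{\kappa\,(W\log n)^C}{n}.$$

The proofs are in Appendix A. We make four remarks.

*First*, $\mathrm{sfat}_{\varepsilon/1000}(\mathcal N_{B,\varepsilon})=O(\log B)$. Indeed, the functions on distinct paths of an $\alpha$-shattered tree are $2\alpha$-separated in supremum norm. Their weights therefore lie in distinct cubes of side $\alpha/(2\varepsilon)$, and $\lceil4B\varepsilon/\alpha\rceil^3$ such cubes suffice. Theorems 4.1 and 4.3 thus give sample complexity of order $\kappa\varepsilon^{-2}\log B$, up to a factor logarithmic in that quantity.

*Second*, these neurons have pseudo-dimension at most three. Letting $B\to\infty$ with $\varepsilon=1/4$ gives error at least $1/64$ for every $n$, already at $\kappa=2$. Hence no bound in terms of pseudo-dimension and average coverage alone is possible.

*Third*, a clipped neuron is a network with two hidden ReLU units, so Theorem 4.4 applies to it. The eSPC condition therefore cannot be relaxed to its time average for networks with unrestricted weights.

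*Fourth*, Theorem 4.4 does not depend on $K$ or on the size of the weights, and it needs no kernel regime. For $\kappa\ge2$, the order $\sqrt{\kappa P/n}$ is already necessary for independent tabular data (Rashidinejad et al., 2021). That case is a linear network on one-hot inputs.

**Table 1.** Guarantees for OPL, omitting logarithms and lower-order terms.

| Work | Data | Coverage | Complexity measure | Conclusion |
|---|---|---|---|---|
| Rashidinejad et al. (2021) | Independent | Single policy | Number of contexts $S$ | $\sqrt{\kappa S/n}$ |
| Nguyen-Tang and Arora (2024) | Independent | Single policy | Per-action pseudo-dimension $d$ | $\sqrt{\kappa Kd/n}$ |
| Nguyen-Tang and Arora (2023) | Adaptive | Average | Supremum-norm entropy of values and policies | Sufficient condition |
| **Theorems 4.1–4.3** | Adaptive | Average | $\mathrm{sfat}_\alpha$ | Necessary and sufficient condition |
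| **Theorem 4.4** | Adaptive | Per round | $P$, for ReLU networks | $\sqrt{\kappa P/n}$ |

## 5 Related Work

**OPL with function approximation.** Pessimism under single-policy coverage was developed by Jin et al. (2021) and Rashidinejad et al. (2021). Maximizing the worst value over a version space follows Xie et al. (2021). Zhan et al. (2021) treat adaptive data with finitely many actions and known propensities bounded from below.

The bound of Nguyen-Tang et al. (2022) is stated for every bounded reward function, and it cannot hold in that generality. Its complexity term $\log\det(I+H/\lambda)$ vanishes as the regularization $\lambda$ grows. This would leave an error of $\tilde O(\kappa/\sqrt n)$ even for mean rewards drawn independently on an enormous context set. We assume realizability and do not use that bound.

**Learning from dependent data.** Rakhlin et al. (2015) developed sequential complexities and the tangent-sequence argument used in Lemma A.3. The closest earlier equivalence is due to Dawid and Tewari (2020). They relate online learnability to supervised learning under general stochastic processes, a problem without actions or coverage. Lattimore (2023) shows that adaptive covariates widen confidence intervals in linear and kernel regression. Block et al. (2024) show that VC classes remain learnable when the conditional laws of the data are bounded *above* by a multiple of one distribution. Coverage bounds them from *below*.

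**Techniques.** Our first forecaster is a real-valued form of the algorithm of Littlestone (1988). Advice strings come from Ben-David et al. (2009), and the symmetric treatment of the test context follows Haussler et al. (1994). Amortila et al. (2024) ignore small disagreements to keep approximation error from being amplified by distribution shift, as our weights do. The logger in Theorem 4.3 is the probabilistic bisection of Horstein (1963).

The forecaster for networks adapts the shattering potential of Goel et al. (2023), who study prediction with abstention under a known clean distribution. Yu and Blanchard (2026) treat unknown distributions, using algebraic counting to handle halfspaces against adaptive adversaries.

## 6 Conclusion

Under average coverage, offline learning from adaptive data is possible for exactly the online learnable classes, once baselines are present. Under per-round coverage, ReLU networks escape this barrier and attain the rate of independent data. The lower bounds also apply to offline reinforcement learning, which contains bandits as a special case. We have not extended the upper bounds to longer horizons or made the algorithm efficient.

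## A Proofs of the Theorems

We first state four lemmas, which are proved in Appendix B. Let $Q_t$ be the law of $z_t$ given $\mathcal H_{t-1}$.

For $f\in\mathcal F$, let $e(f)$ be the advice string that updates exactly when $z_t$ calls for a correction for $f$. It has at most $M$ nonzero entries, and each of its records is either $\bot$ or within $\beta$ of $f(z_t)$. Let $I(f)$ be the set of rounds in $(n_0,T]$ at which neither $e(h)$ nor $e(f)$ records $\bot$.

**Lemma A.1.** *There is an $\mathcal H_T$-measurable event of probability at least $1-2/n^2$ on which $h\in V_T$ and every $f\in V_T$ satisfies*
$$\sum_{t\in I(f)}(h(z_t)-f(z_t)-4\beta)_+^2\le4L.$$

The next lemma handles unseen contexts. With $\zeta_1,\dots,\zeta_m$ drawn independently from a law $Q$ on $\mathcal Z$, put
$$u_m=\sup_Q\ \mathbb E\sup_{f\in\mathcal F}\Big|\mathbb E_Qf-\frac1m\sum_{i\le m}f(\zeta_i)\Big|.$$
Dudley's entropy integral and the packing bound of Haussler (1995) give the standard estimate $u_m\le C\sqrt{P/m}$.

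**Lemma A.2.** *On the event $h\in V_T$,*
$$\mathbb E[v_h(\hat\pi_T)\mid\mathcal H_T]\ge\sup_\pi\inf_{f\in V_T}v_f(\pi)-u_{n-T+1}.$$

The last two lemmas supply the forecasters.

**Lemma A.3.** *Let $M=\mathrm{sfat}_\alpha(\mathcal F)<\infty$ and $\beta=3\alpha$. There is a $(\beta,M)$-forecaster that never abstains. Moreover $u_m\le2\beta+C\sqrt{L/m}$ for $m\le n$. For each $T\le n$, the nonnegative variable*
$$A_T=\sup_{f\in\mathcal F}\sum_{t\le T}\Big[\mathbb E_{Q_t}(h-f-6\beta)_+^2-3(h(z_t)-f(z_t)-4\beta)_+^2\Big]$$
*satisfies $\mathbb EA_T\le CL$.*

**Lemma A.4.** *Let $\mathcal F$ be as in Theorem 4.4, with $P\le n$. There is a family $\mathcal A$ of subsets of $\mathcal Z$, of VC dimension at most $(W\log n)^C$, with the following property. For each $S_0\subseteq\mathcal Z$ of size at most $n$, there is a $(1/n,M)$-forecaster, with $M=\lceil CP\log n\rceil$, such that*
$$Q\{z:g_G(z)=\bot\}\le4\sup\{Q(A):A\in\mathcal A,\ A\cap S_0=\emptyset\}$$
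*for every law $Q$ and every state $G$ reachable in at most $M$ updates.*

### A.1 Proof of Theorem 4.1

We may assume $n\ge2\kappa$ and $\mathrm{sfat}_\alpha(\mathcal F)<\infty$, since otherwise the bound is trivial. For $0\le j\le J$ define the $\mathcal H_{T_j}$-measurable set of policies
$$\Pi_j=\Big\{\pi:\pi\le2^{-j}\sum_{t\le T_j}\mu_t\Big\}.$$

*Decomposing the comparator.* Let $\pi\le\kappa\bar\mu$. Partition $[n]$ into the block $B_J=[T_J]$ and the blocks $B_j=(T_{j+1},T_j]$ for $j<J$, where $|B_j|=2^j$. Splitting proportionally, write
$$\pi=\sum_{j\le J}\nu_j,\qquad 0\le\nu_j\le\frac\kappa n\sum_{t\in B_j}\mu_t.$$
Fix a context and let $|\nu_j|$ be the total mass of $\nu_j$ there. For $j<J$ we have $|\nu_j|\le\lambda_j$, and $\sum_{j<J}\lambda_j\le1/2$. Hence $|\nu_J|\ge1/2$. Define
$$\pi_J=\frac{\nu_J}{|\nu_J|},\qquad \pi_j=\frac{\nu_j}{\lambda_j}+\Big(1-\frac{|\nu_j|}{\lambda_j}\Big)\pi_J\quad(j<J).$$
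Then $\pi=\sum_j\lambda_j\pi_j$. Since $2\kappa/n\le2^{-J}$, each $\pi_j$ belongs to $\Pi_j$. Thus
$$\mathrm{SubOpt}_\kappa(\hat\pi)\le\sum_{j\le J}\lambda_j\Big[\sup_{\pi\in\Pi_j}v_h(\pi)-v_h(\hat\pi_{T_j})\Big].\tag{1}$$

*Bounding one term.* Work on the event of Lemma A.1 for $T=T_j$, and take $f\in V_{T_j}$. The forecaster never abstains, so $I(f)$ omits at most $2M\le2L$ rounds. Consequently
$$\sum_{t\le T_j}\mathbb E_{Q_t}(h-f-6\beta)_+^2\le A_{T_j}+18L.$$
For every $\pi\in\Pi_j$, the Cauchy–Schwarz inequality now gives
$$v_h(\pi)-v_f(\pi)\le6\beta+\sqrt{2^{-j}(A_{T_j}+18L)}.$$
Apply Lemma A.2, noting that $n-T_j+1=2^j$, and then Lemma A.3. The expected $j$-th bracket in (1) is at most
$$6\beta+C\sqrt{L/2^j}+u_{2^j}+2/n^2\le8\beta+C\sqrt{L/2^j}.$$

*Summing.* Since $n/(4\kappa)<2^J\le n/(2\kappa)$,
$$\sum_{j\le J}\lambda_j2^{-j/2}\le2^{-J/2}+\frac\kappa n\sum_{j<J}2^{j/2}\le C\sqrt{\kappa/n}.$$
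Substituting $\beta=3\alpha$ and the value of $L$ completes the proof. ∎

### A.2 Proof of Theorem 4.2

We build a log whose rewards look like pure noise, and then reproduce that log from pure noise. Put $D=25n_\kappa$ and $\gamma=\alpha/2$.

*Step 1: a common witness.* Take an $\alpha$-shattered tree of depth $D/\alpha$. Its witnesses lie in $[\alpha,1-\alpha]$. Colour each node by the multiple of $\alpha$ nearest to its witness, using fewer than $1/\alpha$ colours.

For each colour, consider the largest depth of a complete monochromatic subtree, embedded so as to preserve left and right descendants. These depths sum to at least the depth of the tree. This standard fact follows by induction. If the two children of the root have the same vector of depths, the root's colour gains one. Otherwise the coordinatewise maximum has a larger sum than one of the two vectors.

Some colour $s$ therefore has a subtree of depth $D$. We obtain points $y_\ell=y(\sigma_{<\ell})$ and functions $f_\sigma$, for $\sigma\in\{\pm1\}^D$, with
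$$\sigma_\ell(f_\sigma(y_\ell)-s)\ge\gamma.$$
The single context lists all these points and the safe action $o=o_c$, where $c=s+\gamma/2$. Rewards are Bernoulli at tree points and equal to $c$ at $o$.

*Step 2: the first world.* Draw $\sigma$ uniformly and let $h=f_\sigma$. The logger processes the levels $\ell=1,\dots,D$ and keeps a transcript $Y_\ell$ of the earlier levels. Put
$$p_\pm=\mathbb P(\sigma_\ell=\pm1\mid Y_\ell),$$
and call the level *balanced* if both numbers are at least $1/4$.

Each of the first $n_\kappa$ balanced levels is *used* for one round. At such a level, let
$$\Delta_\pm=\mathbb E\big[\,|f_\sigma(y_\ell)-s|\ \big|\ Y_\ell,\ \sigma_\ell=\pm1\big]\ge\gamma.$$
The logger draws a bit $b_\ell$ that equals one with probability $\gamma/(4p_{\sigma_\ell}\Delta_{\sigma_\ell})\le1$. If $b_\ell=1$, its policy is uniform on $\{y_\ell,o\}$. If $b_\ell=0$, it plays $o$.

The outcome $O_\ell$ consists of this bit, the action and the reward, so it takes at most four values. At unused levels $O_\ell$ is empty. The transcript is extended by $Y_{\ell+1}=(Y_\ell,O_\ell,\sigma_\ell)$. All remaining rounds play $o$.

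At a used level,
$$\mathbb E[b_\ell(h(y_\ell)-s)\mid Y_\ell]=\frac\gamma4-\frac\gamma4=0,\tag{2}$$
$$\mathbb E[b_\ell(h(y_\ell)-c)_+\mid Y_\ell]=\frac{\gamma}{4\Delta_+}\Big(\Delta_+-\frac\gamma2\Big)\ge\frac\gamma8.\tag{3}$$

*Step 3: many levels are used.* Let $U$ count the unbalanced levels, and let $\mathsf H$ denote entropy in bits. The binary entropy of $1/4$ is less than $5/6$. The final transcript determines $\sigma$, so
$$D\le\sum_\ell\big[\mathsf H(\sigma_\ell\mid Y_\ell)+\mathsf H(O_\ell\mid Y_\ell)\big]\le D-\tfrac16\mathbb EU+2n_\kappa.$$
Hence $\mathbb EU\le12n_\kappa$. By Markov's inequality, with probability at least $1/2$ we have $U\le24n_\kappa$, and then $n_\kappa$ levels are used.

Let $\pi$ pick $t\le n_\kappa$ uniformly and play the best action in the support of $\mu_t$. Then $\pi\le(2/n_\kappa)\sum_t\mu_t\le\kappa\bar\mu$. By (3),
$$\mathbb E\,v_h(\pi)\ge c+\gamma/16.\tag{4}$$

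*Step 4: the second world.* Now let $h=s$ at all tree points. This function is available by Definition 4.1, because no tree point is a safe action.

The logger manufactures a transcript. At a used level, it draws $b_\ell$ from its first-world law given $Y_\ell$, plays the corresponding policy, and observes the real reward. At every level, it then draws $\sigma_\ell$ from its first-world law given $(Y_\ell,O_\ell)$.

By (2), in the first world the reward is Bernoulli$(s)$ given $Y_\ell$ and the event that $y_\ell$ is played. The same is true in the second world. By induction on $\ell$, the transcripts have the same law in both worlds. They determine both the log and the policies $\mu_t$.

*Step 5: comparison.* Let $q$ be the expected probability that $\hat\pi$ plays a tree point. It is the same in both worlds. In the second world, always playing $o$ is covered with coefficient two, so the error is at least $q\gamma/2$. In the first world, $\mathbb Ev_h(\hat\pi)\le c+q$. By (4), the error averaged over $\sigma$ is then at least $\gamma/16-q$.

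If $q\ge\gamma/32$, the second world has error at least $\gamma^2/64$. Otherwise some $\sigma$ has error at least $\gamma/32$. Both numbers are at least $\alpha^2/256$. ∎

### A.3 Proof of Theorem 4.3

The actions are $y_u=(u,1,0)$ for $u\in\{0,1/B,\dots,1\}$, together with $o=(0,0,1)$. In the *null world*, $w=(0,0,\frac12)$. In the *threshold world*, $w=(B,-B\theta,\frac12)$ with $\theta$ uniform on $[0,1]$. In both worlds $o$ pays $c=\frac12+\frac\varepsilon2$ deterministically. The other rewards are Bernoulli.

*The logger.* It keeps a density $p_t$ on $[0,1]$, initially uniform. In round $t\le n_\kappa$, let $m_t$ be the median of $p_t$ and let $u_t$ be the nearest grid point. The policy $\mu_t$ is uniform on $\{y_{u_t},o\}$. If $y_{u_t}$ is played, the logger sets
$$p_{t+1}(\vartheta)=p_t(\vartheta)\big[1+2\varepsilon(2r_t-1)\,\mathrm{sgn}(m_t-\vartheta)\big].$$
This is a density because $m_t$ is the median. If $o$ is played, the density is unchanged. Later rounds play $o$.

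*An ideal threshold world.* Replace the mean reward of $y_{u_t}$ by $\frac12+\varepsilon\,\mathrm{sgn}(m_t-\theta)$. By Bayes' rule, $p_t$ is now the posterior density of $\theta$. Each reward at $y_{u_t}$ is therefore a fair coin given the preceding log. The log has exactly its null-world law.

Given $\theta$ and the past, an update multiplies $p_t(\theta)$ by a factor of mean $1+4\varepsilon^2$. Therefore
$$\mathbb E\int p_t^2=\mathbb E\,p_t(\theta)\le e^{4\varepsilon^2n_\kappa}\le B^{1/2}.$$
By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb P(|\theta-m_t|\le2/B)\le\sqrt{(4/B)\,B^{1/2}}=2B^{-1/4}.$$
The probability $\eta$ that this happens for some $t\le n_\kappa$ satisfies
$$\eta\le\frac{\log B}{4\varepsilon^2B^{1/4}}\le\frac18.$$
Here we used $\log B\le3B^{1/8}$ and $B^{1/8}\ge9/\varepsilon^2$.

When $|\theta-m_t|>2/B$, the ideal and true mean rewards coincide. The ideal and true threshold worlds can thus be coupled to agree, with all these means coinciding, outside an event of probability $\eta$.

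*Comparison.* Let $q$ be the expected probability that $\hat\pi$ avoids $o$ in the null world. Its error there is $q\varepsilon/2$.

In the threshold world, its expected value is at most $c+\frac\varepsilon2(q+\eta)$. Consider again the covered policy that picks $t\le n_\kappa$ uniformly and plays the better action in the support of $\mu_t$. In the ideal world $\mathbb P(m_t>\theta)=1/2$. So in the true world this policy has expected value at least $c+\frac\varepsilon2(\frac12-\eta)$.

The errors in the two worlds sum to at least $\frac\varepsilon2(\frac12-2\eta)\ge\varepsilon/8$. One of them is at least $\varepsilon/16$. ∎

### A.4 Proof of Theorem 4.4

We may assume $P\le n$ and $n_0\ge8\kappa\log n$, since otherwise the bound is trivial. Here $\beta=1/n$ and $L=O(P\log^2n)$.

*A hidden independent sample.* Let $Q$ be the law of $x_a$ when $x\sim\rho$ and $a\sim\pi(\cdot|x)$. Assumption 4.1 gives $Q\le\kappa Q_t$. Using auxiliary randomness, mark round $t$ with probability $Q(z_t)/(\kappa Q_t(z_t))$. Given the past,
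$$\mathbb P(t\text{ is marked and }z_t=z)=Q(z)/\kappa.\tag{5}$$
Thus the marks are independent Bernoulli$(1/\kappa)$ variables, and the marked points are independent draws from $Q$. The learner does not see the marks.

Put $m=\lceil n_0/(2\kappa)\rceil$. By Chernoff's bound, each of the blocks $[n_0]$ and $(n_0,T]$ contains at least $m$ marks, except with total probability $2/n$. In each block take the first $m$ marked points, padding with fresh draws from $Q$ if necessary. This gives two samples with law $Q^m$.

*Abstentions are rare.* We use the $\varepsilon$-net theorem (Blumer et al., 1989). For a family of VC dimension $k$, with probability $1-\delta$, every member that misses $m$ independent draws has mass at most $C(k\log(2m)+\log(1/\delta))/m$.

Apply it to $\mathcal A$ and the first sample, with $\delta=1/n$. A set that misses $S_0=\{z_1,\dots,z_{n_0}\}$ also misses the marked points of that block. By Lemma A.4, with probability at least $1-2/n$, all reachable states satisfy
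$$Q\{g_G=\bot\}\le4\eta,\qquad \eta:=(W\log n)^C/m.\tag{6}$$
This event is $\mathcal H_{n_0}$-measurable. Condition on it.

For a fixed advice string $e$, let $N_e$ count the marked rounds of the second block in which its current state abstains at $z_t$. That state is $\mathcal H_{t-1}$-measurable. By (5) and (6), each round contributes with conditional probability at most $4\eta/\kappa$. Since $n_0/\kappa\le2m$, we get $\mathbb E\exp(N_e)\le\exp(14\eta m)$. Markov's inequality and a union bound then give
$$N_e\le14\eta m+L\qquad\text{for all }e,$$
except with probability $1/n$.

*Accuracy on the target policy.* Intersect these events with that of Lemma A.1. Let $\zeta_1,\dots,\zeta_m$ be the second sample, and take $f\in V_T$. At most $2(14\eta m+L+M)$ of the corresponding rounds lie outside $I(f)$. By Lemma A.1 and the Cauchy–Schwarz inequality,
$$\frac1m\sum_{i\le m}(h-f)(\zeta_i)\le4\beta+\sqrt{4L/m}+28\eta+4L/m.$$
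We have $v_h(\pi)-v_f(\pi)=\mathbb E_Q(h-f)$. Replacing the empirical mean by this expectation, uniformly in $f$, costs at most $2u_m$ in expectation. Lemma A.2 therefore yields
$$\mathbb E[v_h(\pi)-v_h(\hat\pi_T)]\le\sqrt{4L/m}+28\eta+4L/m+2u_m+u_{n-T+1}+C/n.$$
Finally $m\ge n/(12\kappa)$, $n-T+1\ge n/3$, $u_k\le C\sqrt{P/k}$ and $P\le W^{O(1)}$. These give the stated bound. ∎

## B Proofs of the Lemmas in Section A

### B.1 Proof of Lemma A.1

Put $\xi_t=r_t-h(z_t)$. All sums run over $(n_0,T]$. For fixed $e,e'$, the weight $w_t=w_t^{e,e'}$ is determined before $r_t$ is drawn. Hoeffding's lemma, applied round by round, gives
$$\mathbb E\exp\Big(\pm2\sum_tw_t\xi_t-\frac12\sum_tw_t^2\Big)\le1.$$
By Markov's inequality and a union bound,
$$\Big|\sum_tw_t\xi_t\Big|\le\frac14\sum_tw_t^2+L\qquad\text{for all }e,e',\tag{7}$$
except with probability $2(2n+1)^{2M}\exp(-2L)=2/n^2$. On this event $h\in V_T$.

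Take $f\in V_T$ and the pair $(e(h),e(f))$. Whenever $w_t>0$, we have $w_t\le h(z_t)-f(z_t)$. Using the test passed by $f$, and then (7),
$$\sum_tw_t^2\le\sum_tw_t(r_t-f(z_t))-\sum_tw_t\xi_t\le\frac12\sum_tw_t^2+2L.$$
Hence $\sum_tw_t^2\le4L$. For $t\in I(f)$ we also have $w_t\ge(h(z_t)-f(z_t)-4\beta)_+$, which proves the claim. ∎

### B.2 Proof of Lemma A.2

Condition on $\mathcal H_T$, which fixes $V_T$. The test context and $x_{T+1},\dots,x_n$ are $m=n-T+1$ independent draws from $\rho$. The policy $\pi_{\hat\rho}$ is a symmetric function of them. By exchangeability, and because $h\in V_T$, every policy $\pi$ satisfies
$$\mathbb E\,v_h(\hat\pi_T)=\mathbb E\,v_h(\pi_{\hat\rho};\hat\rho)\ge\mathbb E\inf_{f\in V_T}v_f(\pi_{\hat\rho};\hat\rho)\ge\mathbb E\inf_{f\in V_T}v_f(\pi;\hat\rho).$$
Draw an action from $\pi$ at each of the $m$ contexts, and call the resulting features $\zeta_i$. By Jensen's inequality, the last expression is at least
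$$\mathbb E\inf_{f\in V_T}\frac1m\sum_if(\zeta_i)\ge\inf_{f\in V_T}v_f(\pi)-u_m.\qquad∎$$

### B.3 Proof of Lemma A.3

*The forecaster.* A state is a nonempty set $G\subseteq\mathcal F$, initially $\mathcal F$. With $k=\mathrm{sfat}_\alpha(G)$, predict
$$g_G(z)=\sup\big\{s\in[0,1]:\mathrm{sfat}_\alpha\{f\in G:f(z)\ge s\}=k\big\}.$$
Write $g=g_G(z)$. A positive update keeps the functions with $f(z)>g+3\alpha$. A negative update keeps those with $f(z)<g-3\alpha$. An update that would empty $G$ is ignored.

A positive correction lowers the dimension by the definition of $g$. The set $\{f\in G:f(z)\ge g-\alpha\}$ has dimension $k$. If a negative correction also left dimension $k$, joining the two trees at the root $(z,g-2\alpha)$ would give depth $k+1$. So every correction lowers the dimension. Corrections for $f$ keep $f$ in the state, so there are at most $M$ of them.

*The bound on $u_m$.* Run the advice strings on any $m\le n$ points, replacing $\bot$ by zero. Each $f$ is within $\beta$ of one of the resulting vectors, outside at most $M$ coordinates. There are at most $\exp(L)/n$ such vectors. Symmetrization and the maximal inequality for finitely many Rademacher sums give
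$$u_m\le2\big(\beta+M/m+\sqrt{2L/m}\big).$$
The stated bound follows because $M\le L$ and $u_m\le1$.

*The bound on $A_T$.* Taking $f=h$ shows that $A_T\ge0$. In each round, draw an additional point $z_t'\sim Q_t$ using auxiliary randomness. By Jensen's inequality,
$$\mathbb EA_T\le\mathbb E\sup_f\sum_{t\le T}\Big[(h(z_t')-f(z_t')-6\beta)_+^2-3(h(z_t)-f(z_t)-4\beta)_+^2\Big].\tag{8}$$

Use extended advice strings, which in at most $M$ rounds name a sign and one of the two points $z_t,z_t'$ for an update. There are at most $(4n+1)^M$ of them. If $G$ is the state of such a string $e$ at the start of round $t$, put
$$\psi_{e,t}=(h-g_G-5\beta)_+^2\in[0,1].$$

For a given $f$, choose the string that makes a correction whenever one of the two points calls for it. In rounds without a correction, the summand in (8) is at most $\psi_{e,t}(z_t')-3\psi_{e,t}(z_t)$. In the other rounds it exceeds this quantity by at most four. Thus
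$$\mathbb EA_T\le4M+\mathbb E\max_eX_e,\qquad X_e=\sum_{t\le T}\big[\psi_{e,t}(z_t')-3\psi_{e,t}(z_t)\big].$$

Given the past of both sequences, $z_t$ and $z_t'$ are independent with law $Q_t$. With $p=\mathbb E_{Q_t}\psi_{e,t}$, convexity gives the conditional bound
$$\mathbb E\exp\Big(\tfrac12\psi_{e,t}(z_t')-\tfrac32\psi_{e,t}(z_t)\Big)\le\exp\Big(p\big[\exp(\tfrac12)+\exp(-\tfrac32)-2\big]\Big)\le1.$$
Hence $\mathbb E\exp(X_e/2)\le1$, and $\mathbb E\max_eX_e\le2M\log(4n+1)$. ∎

### B.4 Proof of Lemma A.4

Let $\Gamma=\{1/n,2/n,\dots,1\}$. A *query* is a pair $q=(z,s)\in\mathcal Z\times\Gamma$, and $f$ answers it with the bit $\mathbf 1\{f(z)\ge s\}$.

A state is a list of answered queries, initially empty. We identify it with the set $G$ of networks consistent with the list. Let $G^{q\to b}$ be the subset that answers $b$ to $q$. Updates that are undefined or would empty $G$ are ignored.

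*A potential.* Put $S=S_0\times\Gamma$. Give each subset $\tau\subseteq S$ shattered by $G$ the weight $(4P)^{|\tau|}$, and let $\Phi(G)$ be the total weight. Shattered sets have size at most $P$, and the empty set is shattered when $G\neq\emptyset$. Every state therefore satisfies
$$1\le\Phi(G)\le(1+4Pn^2)^P.$$

Call a shattered set $\tau$ *silent at $z$* if, for some $s\in\Gamma$, both $G^{(z,s)\to0}$ and $G^{(z,s)\to1}$ shatter $\tau$. The forecaster abstains at $z$ when the silent sets have total weight greater than $\Phi(G)/2$.

*Predictions and corrections.* Suppose it does not abstain. For each $s\in\Gamma$,
$$\Phi(G^{(z,s)\to0})+\Phi(G^{(z,s)\to1})\le\tfrac32\Phi(G).$$
Choose a bit $b(s)$ with $\Phi(G^{(z,s)\to1-b(s)})\le\frac34\Phi(G)$. Also put $b(0)=1$ and $b(1+1/n)=0$. Predict a level $s\in\{0\}\cup\Gamma$ with $b(s)=1$ and $b(s+1/n)=0$.

A negative update appends the query $(z,s)$ with answer zero. A positive update appends $(z,s+1/n)$ with answer one. In a correction for $f$ with $\beta=1/n$, the appended level lies in $\Gamma$ and the answer is that of $f$. This answer contradicts the chosen bit, so the potential shrinks by a factor of at least $4/3$. The number of corrections is at most
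$$P\log_{4/3}(1+4Pn^2)\le CP\log n.$$

*Abstentions.* Call a shattered subset of $S$ *maximal* if no larger subset of $S$ containing it is shattered. Every non-maximal set arises by deleting one element from a shattered set. Their total weight is therefore at most
$$\sum_\tau|\tau|(4P)^{|\tau|-1}\le\Phi(G)/4.$$

Let $A_{G,\tau}$ be the set of points at which $\tau$ is silent. If $\tau$ is maximal, then $A_{G,\tau}\cap S_0=\emptyset$. Indeed, silence through a query $q\in S$ implies that $q\notin\tau$ and that $\tau\cup\{q\}$ is shattered.

At an abstention, the silent maximal sets have weight at least $\Phi(G)/4$. Hence
$$\mathbf 1\{g_G(z)=\bot\}\le\frac4{\Phi(G)}\sum_{\tau\text{ maximal}}(4P)^{|\tau|}\,\mathbf 1\{z\in A_{G,\tau}\}.$$
Let $\mathcal A$ contain all sets $A_{G,\tau}$, where $G$ is given by at most $M$ arbitrary answered queries and $\tau$ is any set of at most $P$ queries. This family does not depend on $S_0$. Integrating the last display against $Q$ proves the abstention bound.

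*The VC dimension of $\mathcal A$.* We use two published results.

1. An existential formula over the reals with at most $R$ variables, free or quantified, and at most $R$ polynomials of degree at most three has a quantifier-free equivalent. The number and the degrees of its polynomial predicates are at most $2^{R^{O(1)}}$ (Renegar, 1992).
2. Suppose membership in a family with $k$ real parameters is expressed by one Boolean formula in $N$ polynomial equalities and inequalities of degree at most $\Delta$. Then its VC dimension is at most $2k\log_2(8e\Delta N)$ (Goldberg and Jerrum, 1995).

We may assume that the numbers of inputs and of units are $O(W)$. A set $A_{G,\tau}$ is described by $O((M+P)W)$ real parameters, including codes for the answers and the list lengths. These codes take at most $2^{M+1}(P+1)$ values.

For each value, membership of $z$ is a Boolean combination of at most $n2^{P+1}$ statements. Each statement says that some choice of weights gives prescribed answers to at most $M+P+1$ queries. Introduce a variable for every weight and for the output of every unit on every query. The relation $y=\max\{v,0\}$ is equivalent to
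$$y\ge0,\qquad y\ge v,\qquad y(y-v)=0.$$
These constraints have degree at most three, since the pre-activation $v$ is quadratic in the variables. Clipping the output does not change answers at levels in $(0,1]$.

Each statement is thus an existential formula with $R=O((M+P+1)W)$. Apply the first result to each statement, and the second to the disjunction over all code values. The VC dimension of $\mathcal A$ is polynomial in $M$, $P$, $W$ and $\log n$. Since $P\le W^{O(1)}$ and $M=O(P\log n)$, it is at most $(W\log n)^C$. ∎
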